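# When Does a Richer Theory Help a Register Automaton?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner for register automata is given a *theory*, i.e., the relations on data that guards may test, and its target language is invariant under that theory. We ask whether relations from outside the theory can make an acceptor for such a language smaller, or make one exist at all. Our theories contain equality and have finitely many types of tuples of each length.

We prove that outside relations can always be eliminated, keeping all locations and their registers, if and only if the theory has the Ramsey property. More generally, Ramsey degrees determine the smallest extension of the theory that can replace all others. For pure equality and $r$ registers, eliminating arbitrary relations costs a factor $r!$ in locations, and this is asymptotically tight.

Outside relations add no expressive power to countable, strongly extendable theories with least supports and finite Ramsey degrees. Strong extendability alone does not suffice. We construct such a theory, with five relations, and an invariant language that no register automaton over the theory accepts. With one more binary relation, two registers suffice.

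## 1. Introduction

Register automata (RAs) extend finite automata with registers that store input values and guards that compare them. Cassel, Howar, Jonsson, and Steffen [CHJS16] gave a learning algorithm for RAs, called $SL^*$, that takes a theory as a parameter. The user must choose a theory that accounts for the influence of data on the behavior of the component.

The theory plays two roles in that framework. It determines which languages are admissible: words that its relations cannot distinguish must receive the same verdict. It also determines which guards an automaton may use. These roles need not agree. A component may treat session identifiers as anonymous names while sorting or hashing them internally. Its behavior then respects equality, but its guards use much more.

This raises the following question. *If a language respects a theory, can relations outside the theory help to accept it?* If they cannot, the user only has to identify the relations that are visible in the behavior. If they can, a correct choice of visible relations may still give an unnecessarily large model, or no model at all.

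**Contribution.** We call a theory with additional relations an *enrichment*. These relations are arbitrary, and need not be computable. All base theories contain equality and have finitely many types of tuples of each length, as is the case whenever they have finitely many relations.

- *Size.* Every enrichment can be eliminated without changing the locations or their register sets exactly when the theory has the Ramsey property (Theorem 4.6). Infinite linear orders are examples. Such theories are automatically weakly extendable, which is the technical assumption of [CHJS16].
- *The best enrichment.* If the Ramsey degrees are finite, one enrichment can replace all others. The least possible number of its types of each length is exactly the corresponding sum of Ramsey degrees (Theorem 4.6).
- *Elimination at a cost.* For countable, strongly extendable theories with least supports and finite Ramsey degrees, enrichments can be eliminated with no more registers and a linear increase in locations, for each fixed number of registers (Theorem 5.2). For equality, the exact factor is $r!$ (Theorem 5.3).
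- *Expressive power.* Enrichments increase expressive power for the theories of increments and sums used in [CHJS16] (Proposition 6.1). They do so even for a strongly extendable theory with finitely many relations (Theorem 6.4).

**Related work.** Ramsey's theorem has long been used to reduce arbitrary tests to order comparisons, for table lookup [Yao81], decision trees [MSM85], and generic database queries [BDLW98]. Canonical functions [BPT13] extend this technique to other Ramsey structures. Lemma 4.4 adapts it to automata. The converse, that each failure of the Ramsey property can be exploited by an automaton, is to our knowledge new.

The relation between finite Ramsey degrees and Ramsey expansions is developed in [KPT05, NVT13, Zuc16]. Lemma 4.2 is the usual passage to a minimal subflow from that literature. Corollary 4.8 uses Nešetřil's argument that Ramsey classes amalgamate [Neš05].

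Bojańczyk, Klin, and Lasota [BKL14] prove a Myhill–Nerode theorem for automata with symmetries, and represent states by registers when least supports exist. We use their construction in Theorem 5.2. Their automata respect the same symmetries as their languages, whereas our starting automata need not respect any. Later learning algorithms [DFH+24, FJST26] and RAs with linear arithmetic [CLTW17] also work with a fixed set of available tests. The example in Section 6 uses the switching of signed graphs [Zas82].

**Outline.** Section 2 illustrates the main ideas, and Section 3 gives the definitions. Section 4 characterizes the enrichments that cannot be improved. Section 5 shows how to eliminate enrichments at a bounded cost, and Section 6 gives theories for which elimination is impossible. Section 7 concludes.

## 2. Main Ideas

An outside relation can help in two ways. First, it can store control information in the arrangement of the registers.

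**Example (A set and a flag).** A component remembers a set of two distinct identifiers and a Boolean flag. With two registers and equality tests, the flag needs two locations. If identifiers can be ordered, one location suffices: store the pair in ascending order for *false*, and in descending order for *true*. The order never becomes visible in the accepted language. □

This works because the order colors pairs so that both colors occur in *every* two-element set. The Ramsey property says that no coloring has more unavoidable colors than the theory already provides. We show that unavoidable colors account for all savings of this kind.

Second, an outside relation can summarize data that would otherwise have to be stored.

**Example (Window).** Consider the words $\alpha(d)\alpha(d+1)\cdots\alpha(d+k)\beta(e)$ with $d\le e\le d+k$. The condition on $e$ says that it has occurred before. The language therefore respects $\langle\mathbb N,\{=,\mathrm{INC}\}\rangle$, where $\mathrm{INC}(x,y)$ means $y=x+1$. With $<$ available, it suffices to store the ends of the window.

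Without $<$, no number $r$ of registers suffices. If $k\ge 3r$, some $e$ in the window differs by at least two from every stored value. No guard distinguishes this $e$ from $d+k+2$. □

The theory of increments is not extendable, so one might hope that extendability rules out this second phenomenon. It does not. In Section 6, data values are intervals, and overlapping intervals carry a hidden sign. The theory reveals only the parity of the signs around a triangle. This determines the parity around every closed walk, but an automaton can compute it from triangles only by storing the walk.

## 3. Theories, Automata, and Enrichments

**Theories.** A *theory* $T=\langle\mathcal D,\mathcal R\rangle$ consists of an infinite domain and a set of relations on it, including equality. For tuples of equal length, we write $a\approx_{\mathcal R}a'$ if each relation in $\mathcal R$ holds at the same sequences of positions in both. The classes of this equivalence on $\mathcal D^s$ are the *$s$-types*, and $t_T(s)$ is their number.

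The theory has *finite type* if $t_T(s)$ is finite for every $s$. Each type is then defined by a finite conjunction of relations and negated relations.

Throughout, $T$ has finite type. A *copy* of $a$ is a tuple $a'\approx_{\mathcal R}a$, always with respect to the base theory $T$. A tuple $b$ *contains* $a$ if every entry of $a$ is an entry of $b$.

**Data languages.** A *data word* is a sequence $\alpha_1(d_1)\cdots\alpha_n(d_n)$, with actions $\alpha_i$ from a finite set and values $d_i\in\mathcal D$. We apply the terminology for tuples to words through their values. A copy of a word has the same actions. A *$T$-language* is a set of words closed under taking copies.

We recall extendability from [CHJS16]. Every word is $0$-extendable. A word $u$ is *$(k+1)$-extendable* if every one-symbol extension of a copy of $u$ has a $k$-extendable copy that extends $u$. The theory is *weakly extendable* if every word has a $k$-extendable copy for every $k$. It is *strongly extendable* if, whenever $a\approx_{\mathcal R}a'$ and $d\in\mathcal D$, there is $d'$ with $ad\approx_{\mathcal R}a'd'$.

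**Definition 3.1 (Simple register automaton).** A *simple register automaton* (SRA) over a theory has finitely many locations, each accepting or rejecting. Each location $l$ has a finite set $\mathcal X(l)$ of registers, and the initial location has none.

There are finitely many transitions. A transition from $l$ to $l'$ has an action, a guard, and an assignment. The guard is a conjunction of relations and negated relations of the theory, over $\mathcal X(l)$ and the input parameter $p$. The assignment fills each register of $l'$ from $\mathcal X(l)\cup\{p\}$.

For each location and action, the guards together cover all valuations and inputs. The automaton is *determinate*: all runs over a word end with the same verdict. □

This is the model of [CHJS16], with the convention that every location has transitions for every action. A *state* is a location with a valuation $\nu$ of its registers. An SRA *has $r$ registers* if no location has more than $r$. We assume $r\ge1$.

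**Definition 3.2 (Universal enrichment).** An *enrichment* of $T$ is a theory $\langle\mathcal D,\mathcal R'\rangle$ with $\mathcal R\subseteq\mathcal R'$. An enrichment $T^*$ is *universal for $T$* if the following holds. Whenever an SRA over any enrichment of $T$ accepts a $T$-language, some SRA over $T^*$ accepts that language with the same locations and the same register sets $\mathcal X(l)$. □

Thus $T$ is universal for itself when outside relations are of no use.

## 4. Universal Enrichments

In this section, we determine how many types a universal enrichment needs. A *coloring* is a map from some $\mathcal D^s$ to a finite set.

**Definition 4.1 (Ramsey count).** The *Ramsey count* $\rho(s)$ of $T$ is the least $K$ with the following property. For every coloring of $\mathcal D^s$ and every tuple $b$, some copy of $b$ contains $s$-tuples of at most $K$ colors. If there is no such $K$, then $\rho(s)=\infty$. The theory is *Ramsey* if $\rho(s)=t_T(s)$ for all $s\ge1$. □

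Coloring tuples by their types shows that $\rho(s)\ge t_T(s)$. In standard terminology, $\rho(s)$ is the sum of the Ramsey degrees, for embeddings, of the $s$-types. Our proofs use only Definition 4.1.

### 4.1. Unavoidable patterns

Let $\chi=(\chi_i)_{i\in I}$ be a family of colorings, possibly of different arities. For finite $J\subseteq I$, the *$J$-pattern* of a tuple records its type and the $\chi_j$-colors, for $j\in J$, of all tuples formed from its entries, listed by position. A pattern is *unavoidable* if there is a tuple $b$ such that every copy of $b$ contains a tuple with that pattern. By concatenation, one $b$ serves for any finite set of unavoidable patterns.

**Lemma 4.2.** *For every family $\chi$ there is a family $\chi'$, with the same arities and color sets, such that*

1. *every pattern realized under $\chi'$ is realized under $\chi$, and*
2. *every pattern realized under $\chi'$ is unavoidable under $\chi'$.*

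*Proof.* The families with the given arities and color sets form a compact product space. For a family $\psi$, let $X_\psi$ consist of the families that realize only patterns realized under $\psi$. This set is closed and contains $\psi$. Moreover, $\psi'\in X_\psi$ implies $X_{\psi'}\subseteq X_\psi$. By compactness and Zorn's lemma, there is $\chi'\in X_\chi$ for which $X_{\chi'}$ is minimal among these sets. It satisfies (1).

Suppose that $\chi'$ realizes a pattern $P$ that is not unavoidable. Every finite $F\subseteq\mathcal D$ then has a copy in which $P$ does not occur. Pull $\chi'$ back from that copy to $F$, and color the remaining tuples arbitrarily. Let $\psi$ be a cluster point of the resulting families as $F$ grows. Then $\psi\in X_{\chi'}$, and $\psi$ does not realize $P$. Hence $X_\psi\subsetneq X_{\chi'}$, a contradiction. □

We will use the following consequence of (1). If every copy of $b$ contains at least $K$ colors under $\chi_i$, then the same holds under $\chi'_i$. This is because a pattern includes the type of its tuple.

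### 4.2. Replacing guards

**Definition 4.3 (Tight enrichment).** An enrichment $T^*=\langle\mathcal D,\mathcal R^*\rangle$ is *tight* if

1. $t_{T^*}(s)=\rho(s)<\infty$ for all $s\ge1$, and
2. for every tuple $a$ there is a tuple $b$ such that every copy of $b$ contains some $a'\approx_{\mathcal R^*}a$. □

**Lemma 4.4.** *A tight enrichment is universal. The replacement SRA can be chosen deterministic.*

*Proof.* Let $\mathcal A$ be an SRA with $r$ registers over some enrichment, and let it accept the $T$-language $\mathcal L$. Let $\mathcal S$ be the finite set of relations in its guards, and put $s=r+1$.

Consider maps $f$ from the $s$-types of $T^*$ to the $\approx_{\mathcal S}$-classes of $\mathcal D^s$. There are finitely many. A tuple *follows* $f$ if each $s$-tuple that it contains lies in $f(\theta)$, where $\theta$ is the $T^*$-type of that $s$-tuple.

By condition (2), there is a tuple $c$ all of whose copies contain all $s$-types of $T^*$. Color each $s$-tuple by its $T^*$-type together with its $\approx_{\mathcal S}$-class. For any $b$, some copy of $bc$ contains at most $\rho(s)=t_{T^*}(s)$ colors. Since all $T^*$-types occur in this copy, each occurs with exactly one $\approx_{\mathcal S}$-class. Thus every tuple has a copy that follows some $f$.

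One $f$ works for all tuples. Otherwise, choose for each $f$ a tuple with no copy following $f$, and concatenate these tuples. No copy of the result could follow any map. Fix such an $f$. By condition (2) again,

$$\text{every tuple } a \text{ has some } a'\approx_{\mathcal R^*}a \text{ that follows } f. \tag{$*$}$$

We now define $\mathcal A^*$, keeping the locations, registers, and verdicts of $\mathcal A$. Consider a location $l$ with registers $\bar x$, an action $\alpha$, and a $T^*$-type $\theta$ of $(\bar x,p)$. Let $\theta^+$ be the corresponding type of the padded $s$-tuple $(\bar x,p,\ldots,p)$. Choose an $\alpha$-transition of $\mathcal A$ from $l$ whose guard holds on $f(\theta^+)$. Give $\mathcal A^*$ this transition, with its guard replaced by a definition of $\theta$. The resulting automaton is deterministic.

Given a word $w$, choose $w'\approx_{\mathcal R^*}w$ as in $(*)$. The runs of $\mathcal A^*$ over $w$ and $w'$ use the same transitions. Registers hold only input values, and $w'$ follows $f$, so the run over $w'$ is also a run of $\mathcal A$. Hence $\mathcal A^*$ accepts $w$ exactly when $w'\in\mathcal L$. Since $w'$ is a copy of $w$, this is equivalent to $w\in\mathcal L$. □

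### 4.3. Storing control information in colors

**Lemma 4.5.** *If $T^*$ is a universal enrichment of finite type, then $t_{T^*}(s)\ge\rho(s)$ for all $s\ge1$.*

*Proof.* Suppose that $K=t_{T^*}(s)<\rho(s)$. Then there are a coloring of $\mathcal D^s$ and a tuple whose copies all contain more than $K$ colors. By Lemma 4.2, we obtain a coloring $\chi:\mathcal D^s\to\{1,\ldots,C\}$ with $C>K$, and a tuple $b=(b_1,\ldots,b_k)$, such that every copy of $b$ contains all $C$ colors.

For $N\ge1$, take an action $\alpha$ and actions $\beta_{n,c}$ with $1\le n\le N$ and $1\le c\le C$. Let $\mathcal L_N$ consist of the words

$$\alpha(d_1)\cdots\alpha(d_k)\,\beta_{n,c}(e)\,\beta_{n,c}(e')$$

in which $(d_1,\ldots,d_k)$ is a copy of $b$. The values $e,e'$ are arbitrary. This is a $T$-language.

Enrich $T$ by the color classes of $\chi$. The following SRA accepts $\mathcal L_N$.

- Locations $q_0,\ldots,q_k$, where $q_j$ has $j$ registers, store $d_1,\ldots,d_k$ and check their type.
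- On $\beta_{n,c}$, the automaton moves from $q_k$ to a location $m_n$ with $s$ registers. It fills them with an $s$-tuple of color $c$ from the stored values. Guards that list the colors of all stored $s$-tuples select the assignment.
- From $m_n$, it moves on $\beta_{n,c}$ to the accepting location if its registers have color $c$.
- All other inputs lead to a rejecting sink. The sink and the accepting location have no registers.

By universality, an SRA over $T^*$ with these locations and registers accepts $\mathcal L_N$. The number of pairs consisting of a location and a $T^*$-type of its valuation is at most

$$NK+\sum_{j=0}^{k}t_{T^*}(j)+2 .$$

For large $N$, this is less than $NC$. Put $u=\alpha(b_1)\cdots\alpha(b_k)$. There are then distinct actions $\beta,\beta'$ among the $\beta_{n,c}$ such that runs over $u\beta(b_1)$ and $u\beta'(b_1)$ end in states $\langle l,\nu\rangle$ and $\langle l,\nu'\rangle$ with $\nu\approx_{\mathcal R^*}\nu'$.

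If $l$ has a register $x$, continue the first run with $\beta(\nu(x))$ and the second with $\beta(\nu'(x))$. If it has none, continue both with $\beta(b_1)$. In either case, the same transition is enabled in both runs. But the first word belongs to $\mathcal L_N$ and the second does not. □

**Theorem 4.6.** *Let $T$ be a theory of finite type.*

1. *$T$ is universal for itself if and only if it is Ramsey.*
2. *$T$ has a universal enrichment of finite type if and only if $\rho(s)$ is finite for all $s$.*
3. *In that case, every universal enrichment of finite type has at least $\rho(s)$ types of length $s$, and one of them has exactly $\rho(s)$ for all $s\ge1$.*

*Proof.* Lemma 4.5 gives the "only if" directions and the lower bound. If $T$ is Ramsey, it is a tight enrichment of itself, with $b=a$ in condition (2). Lemma 4.4 then gives (1).

It remains to construct a tight enrichment when all counts are finite. For each $s$, choose a coloring $\chi_s$ of $\mathcal D^s$ and a tuple whose copies all contain at least $\rho(s)$ colors. Apply Lemma 4.2 to $(\chi_s)_{s\ge1}$. Let $T^*$ add all color classes of the resulting family to $T$. By the remark after that lemma, $t_{T^*}(s)\ge\rho(s)$.

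For each finite $J$, the realized $J$-patterns of $s$-tuples form a coloring whose colors are all unavoidable. So there are at most $\rho(s)$ of them. Any finitely many distinct $T^*$-types are separated by one finite $J$, and therefore $t_{T^*}(s)\le\rho(s)$. Consequently, each $T^*$-type is given by a $J$-pattern for some finite $J$. It is thus unavoidable, which is condition (2). □

**Example 4.7.** Let $<$ linearly order an infinite domain. By Ramsey's theorem, every coloring of $s$-tuples depends only on their order type within some infinite subset. Hence $\langle\mathcal D,\{<,=\}\rangle$ is Ramsey. For a language that respects order, such as the water pump language of [CHJS16], arithmetic guards cannot save locations or registers.

The equality theory is not Ramsey: it has two $2$-types, but $\rho(2)=3$. Adding any linear order gives a tight enrichment of it. Indeed, Ramsey's theorem bounds $\rho(s)$ by the number of order types, and any $s$ distinct values contain all order types of length $s$. □

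**Corollary 4.8.** *If $T$ is universal for itself, then it is weakly extendable.*

*Proof.* Actions play no role, so we consider tuples. We show by induction on $k$ that every tuple has a $k$-extendable copy. The case $k=0$ is trivial. As there are finitely many types, $k$-extendability is witnessed by a finite tree of extensions. Every copy of the values in such a tree is again a witness.

Let $u$ have length $s$. Choose $k$-extendable representatives $u_1d_1,\ldots,u_qd_q$ of the types of all one-value extensions of copies of $u$. If $s=0$, they show that $u$ is $(k+1)$-extendable.

Otherwise, suppose that no copy of $u$ is $(k+1)$-extendable. Color each copy $u'$ by the least $j$ such that $u'$ has no $k$-extendable extension of the type of $u_jd_j$. Give every other $s$-type a color of its own. Let $b$ contain witnesses for all $u_jd_j$ and representatives of all $s$-types.

For each $j$, every copy of $b$ contains a copy of $u$ whose color is not $j$. It therefore contains at least two colors on the type of $u$, and more than $t_T(s)$ colors in all. So $T$ is not Ramsey, contrary to Theorem 4.6. □

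## 5. Nerode Classes and Elimination of Enrichments

We now allow the replacement automaton to have more locations. In this section, $T$ is strongly extendable and $\mathcal D$ is countable. By a back-and-forth argument, every copy of a tuple is its image under an automorphism of $T$. Let $G$ be the automorphism group.

The *residual* of a $T$-language $\mathcal L$ after $u$ is $u^{-1}\mathcal L=\{v: uv\in\mathcal L\}$. For $g\in G$, we have $g(u^{-1}\mathcal L)=(gu)^{-1}\mathcal L$. A *Nerode class* is a $G$-orbit of residuals. In any SRA for $\mathcal L$, a state reached by $u$ accepts exactly $u^{-1}\mathcal L$.

**Proposition 5.1.** *If an SRA over any enrichment, with $n$ locations and $r$ registers, accepts a $T$-language $\mathcal L$, then $\mathcal L$ has at most $n\rho(r)$ Nerode classes.*

*Proof.* Let $u_1,\ldots,u_K$ lead to distinct Nerode classes. Color $(d_1,\ldots,d_r)$ by a vector with one entry per location. The entry for a location $l$ with $j$ registers is $i$ if the state $\langle l,(d_1,\ldots,d_j)\rangle$ is reachable and its residual is in the class of $u_i$. If there is no such $i$, the entry is $0$.

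Take a nonempty tuple containing all values of $u_1,\ldots,u_K$, and a copy of it with at most $\rho(r)$ colors. The corresponding copy of $u_i$ leads to the same Nerode class as $u_i$, and to a state that stores only values of the copy. Hence every $i\le K$ is an entry of one of these colors. There are at most $n\rho(r)$ entries. □

### 5.1. Theories with least supports

For finite $A\subseteq\mathcal D$, let $G_A$ consist of the automorphisms that fix $A$ pointwise. The set $A$ *supports* an object if $G_A$ fixes that object. The theory *has least supports* if $G_{A\cap B}$ is generated by $G_A$ and $G_B$, for all finite $A,B$.

Every object with a finite support then has a least one, and automorphisms map least supports to least supports. Equality, dense order, and the random graph are standard examples (see [BKL14]). Their Ramsey counts are finite, in the last case by [NR77].

**Theorem 5.2.** *Let $T$ be countable, strongly extendable, and of finite type, with least supports and $\rho(r)<\infty$. Suppose that an SRA over any enrichment, with $n$ locations and $r$ registers, accepts a $T$-language $\mathcal L$. Then an SRA over $T$ with at most $n\rho(r)$ locations and $r$ registers accepts $\mathcal L$.*

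*Proof.* We first show that if $a\notin A$ and $a$ is not fixed by $G$, then the $G_A$-orbit $O$ of $a$ is infinite. If $O$ were finite, it would be supported by the disjoint sets $A$ and $O$, and hence be $G$-invariant. The value $a$ would then be supported by both $\{a\}$ and $O\setminus\{a\}$. So it would be fixed by $G$, a contradiction.

Next, we bound the least support $S$ of a residual $u^{-1}\mathcal L$. Let $a_1,\ldots,a_k$ be the distinct values in $u$ that are not fixed by $G$. They include $S$. Given $N$, choose sets $A_1,\ldots,A_k$ successively. The set $A_i$ consists of $N$ elements of the orbit of $a_i$ under the pointwise stabilizer of

$$A_1\cup\cdots\cup A_{i-1}\cup\{a_{i+1},\ldots,a_k\}.$$

By induction on $i$, every tuple in $A_1\times\cdots\times A_i\times\{(a_{i+1},\ldots,a_k)\}$ is a copy of $(a_1,\ldots,a_k)$. In particular, $a_{i+1}$ lies outside $A_1,\ldots,A_i$, so the next choice is possible. The sets $A_i$ are pairwise disjoint.

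The resulting copies of $u$ have residuals with $N^{|S|}$ different least supports. They use at most $kN+|u|$ values, so they reach at most $n(kN+|u|+1)^r$ states of the given SRA. Letting $N$ grow yields $|S|\le r$.

Finally, we apply the construction of [BKL14]. By Proposition 5.1, there are at most $n\rho(r)$ Nerode classes. For each class $i$, choose a residual $E_i$ and an enumeration $c_i$ of its least support. Location $i$ has one register per entry of $c_i$, and accepts if $E_i$ contains the empty word. The state $\langle i,gc_i\rangle$ represents $gE_i$, which is well defined because $c_i$ supports $E_i$.

For each action $\alpha$ and each type of a tuple $(c_i,d)$, choose such a $d$ and write $\alpha(d)^{-1}E_i=hE_j$ with $h\in G$. This residual is supported by $(c_i,d)$, so $(c_i,d)$ contains $hc_j$. Add a transition to $j$ that is guarded by the type and whose assignment selects $hc_j$. Give all remaining types a self-loop.

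Every copy of $(c_i,d)$ is its image under an automorphism, so these transitions maintain the represented residual. The initial location is the class of $\mathcal L$, whose least support is empty. □

### 5.2. The theory of equality

For equality, we can determine the cost exactly.

**Theorem 5.3.** *Let $T=\langle\mathbb N,\{=\}\rangle$.*

1. *If an SRA over any enrichment, with $n$ locations and $r$ registers, accepts a $T$-language, then so does an SRA over $T$ with at most $n\cdot r!$ locations and $r$ registers.*
2. *For all $N,r\ge1$, some $T$-language is accepted over $\langle\mathbb N,\{<,=\}\rangle$ with $N+r+3$ locations and $r$ registers, while every SRA over $T$ with $r$ registers needs at least $N\cdot r!$ locations for it.*

*Proof.* (1) Put an order isomorphic to $\mathbb Q$ on the domain. By Example 4.7 and Lemma 4.4, we may assume that the given SRA $\mathcal A$ is deterministic and uses only this order and equality.

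The values of a reachable state $\langle l,\nu\rangle$ support its residual with respect to all permutations. To see this, let $S$ be the least support, and suppose that $a\in S$ is not stored. Some order automorphism fixes the stored values and moves $a$ outside $S$. It preserves the residual but changes its least support, which is impossible.

The new automaton has locations $(l,\prec)$, where $\prec$ linearly orders $\mathcal X(l)$, with the verdict of $l$. It pretends that distinct stored values are ordered like the $\prec$-first registers that hold them. It also pretends that an unstored input exceeds all stored values. Equality tests then determine a pretended order type, and thus a transition of $\mathcal A$. The automaton performs that transition's assignment, and records an order of the new registers that sorts their pretended values.

We maintain the following invariant. If $u$ leads to $\langle(l,\prec),\nu\rangle$, then there is a permutation $g$ such that $\langle l,g\circ\nu\rangle$ is reachable in $\mathcal A$, has the pretended order, and accepts $g(u^{-1}\mathcal L)$.

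Initially, $g$ is the identity. If the next value $d$ is stored, feed $g(d)$ to $\mathcal A$. Otherwise, first replace $g$ by a permutation that agrees with it on the stored values and maps $d$ above their images. By the support property, this does not change $g(u^{-1}\mathcal L)$. Feeding the image of $d$ to $\mathcal A$ then preserves the invariant. The invariant implies that the verdicts are correct.

(2) Take actions $\beta_{n,\pi}$, where $1\le n\le N$ and $\pi$ is one of the $r!$ order types of $r$ distinct values. The language consists of the words

$$\alpha(d_1)\cdots\alpha(d_r)\,\beta_{n,\pi}(e)\,\beta_{n,\pi}(d)$$

in which the $d_i$ are distinct and $d$ is one of them. With order, $r+1$ locations read the $d_i$. The action $\beta_{n,\pi}$ leads to the $n$th of $N$ further locations, and arranges the values in order type $\pi$. An accepting location and a sink complete the automaton.

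Now consider an SRA over equality with $r$ registers. After $\alpha(d_1)\cdots\alpha(d_r)\beta_{n,\pi}(d_1)$, it must store every $d_i$, since it cannot distinguish an unstored $d_i$ from a new value. All these valuations therefore have the same type. As in Lemma 4.5, different actions $\beta_{n,\pi}$ must lead to different locations. □

## 6. Theories That Need an Enrichment

We now show that an enrichment can increase expressive power. For the arithmetic theories of [CHJS16], no countable set of additional relations is enough. Here $\mathrm{SUM}(x,y,z)$ means $x+y=z$.

**Proposition 6.1.** *Let $T$ be $\langle\mathbb N,\{=,\mathrm{INC}\}\rangle$ or $\langle\mathbb R^+,\{<,=,\mathrm{SUM}\}\rangle$. For every enrichment $T^*$ with countably many relations, some $T$-language is accepted with two registers over another enrichment, but by no SRA over $T^*$.*

*Proof.* For $P\subseteq\{2,3,\ldots\}$, consider the words $\alpha(d)\alpha(d+1)\cdots\alpha(d+k)$, respectively $\alpha(d)\alpha(2d)\cdots\alpha(kd)$, with $k\in P$. They form a $T$-language. It is accepted by storing the first and the latest value, using the relation $y-x\in P$, respectively $y/x\in P$. There are uncountably many such languages, and only countably many SRAs over $T^*$ with the action $\alpha$. □

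The rest of this section gives a strongly extendable example.

### 6.1. Signed intervals

Consider finite sets with the following structure. Each element $a$ has endpoints $a^-<a^+$, and all endpoints are distinct and linearly ordered. Each unordered pair of distinct elements has a *sign* $\sigma(a,b)\in\mathbb Z_2$.

These structures amalgamate: merge the endpoint orders and give new pairs sign $0$. By Fraïssé's theorem, there is a countable structure $\mathcal D$ of the same kind with the following *extension property*. For every finite $F\subseteq\mathcal D$, each choice of positions for two new endpoints, and of signs to the elements of $F$, is realized by some element outside $F$.

Distinct elements *overlap* if $a^-<b^+$ and $b^-<a^+$. Let $\mathrm{ODD}(a,b,c)$ mean that $a,b,c$ overlap pairwise and

$$\sigma(a,b)+\sigma(b,c)+\sigma(c,a)=1 .$$

**Definition 6.2 (Theory of signed intervals).** The theory $T_{\mathrm{si}}$ has domain $\mathcal D$ and five relations: equality, $a^-<b^-$, $a^-<b^+$, $a^+<b^+$, and $\mathrm{ODD}$. □

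The binary relations determine the order of all endpoints. The sign itself is not a relation of the theory.

**Lemma 6.3.** *Let $f:F\to F'$ be a bijection between finite subsets of $\mathcal D$ that preserves the endpoint order. It preserves $\mathrm{ODD}$ and its negation if and only if there is $\tau:F\to\mathbb Z_2$ with*

$$\sigma(fa,fb)=\sigma(a,b)+\tau(a)+\tau(b)$$

*for all overlapping $a,b\in F$.*

*Proof.* The values of $\tau$ cancel around a triangle, which gives one direction.

For the other, put $\delta(a,b)=\sigma(a,b)+\sigma(fa,fb)$. It sums to zero around every triangle of overlapping elements. Define $\tau$ in increasing order of left endpoints. If $a$ overlaps no earlier element, put $\tau(a)=0$. Otherwise, choose an earlier element $b$ that overlaps $a$, and put $\tau(a)=\tau(b)+\delta(a,b)$.

Let $b'$ be another earlier element that overlaps $a$. Both $b$ and $b'$ contain the point $a^-$, so they overlap each other. By induction,

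$$\delta(a,b')=\delta(a,b)+\delta(b,b')=\tau(a)+\tau(b').$$

Thus $\tau$ has the required property. □

### 6.2. The language of even walks

Let $\mathcal W$ consist of the words $\alpha(a_1)\cdots\alpha(a_m)$ with $m\ge2$ such that consecutive values overlap, $a_m$ overlaps $a_1$, and

$$\sigma(a_1,a_2)+\cdots+\sigma(a_{m-1},a_m)+\sigma(a_m,a_1)=0 .$$

**Theorem 6.4.** *The theory $T_{\mathrm{si}}$ is strongly extendable, and $\mathcal W$ is a $T_{\mathrm{si}}$-language. After adding the binary relation $\sigma(a,b)=1$, an SRA with six locations and two registers accepts $\mathcal W$. No SRA over $T_{\mathrm{si}}$ accepts $\mathcal W$: every SRA with $r$ registers errs on a word of length $r+2$.*

*Proof.* *Extendability.* Let $f:F\to F'$ map a tuple to a copy, and take $\tau$ from Lemma 6.3. A value $d\in F$ is matched by $fd$. For $d\notin F$, use the extension property to choose $d'\notin F'$ with the corresponding endpoint positions and with

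$$\sigma(d',fa)=\sigma(d,a)+\tau(a)\qquad\text{for all } a\in F .$$

Putting $\tau(d)=0$, Lemma 6.3 shows that the extension of $f$ by $d\mapsto d'$ preserves types.

*Invariance.* Passing to a copy preserves overlaps. By Lemma 6.3, it changes the sign of an overlapping pair $a,b$ by $\tau(a)+\tau(b)$. These changes cancel around a closed walk.

*The enriched automaton.* Store the first and the latest value. Four locations record the sum of the signs along the path read so far, together with the current verdict. Both are updated from the overlaps and signs between the input and the two registers. An input that does not overlap the latest value leads to a sink. With the initial location, this makes six locations.

*The lower bound.* Consider an SRA over $T_{\mathrm{si}}$ with $r$ registers, and put $m=r+1$. By the extension property, choose $a_1,\ldots,a_m$ such that exactly the consecutive elements overlap. Choose an interval $c$ that strictly contains all of them. Take a run over $\alpha(a_1)\cdots\alpha(a_m)\alpha(c)$, and let $\nu$ be the valuation before its last step.

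Some $a_j$ is not stored in $\nu$. Hence there is $i<m$ such that $a_i$ and $a_{i+1}$ are not both stored. Choose $c'$ that also strictly contains all $a_j$, with

$$\sigma(c',a_j)=\begin{cases}\sigma(c,a_j)&\text{if } j\le i,\\ \sigma(c,a_j)+1&\text{if } j>i.\end{cases}$$

The only triangles of overlapping elements formed by $c$ and the $a_j$ are the triples $c,a_j,a_{j+1}$. Replacing $c$ by $c'$ changes the parity of such a triple only for $j=i$. Since $a_i$ and $a_{i+1}$ are not both stored, $(\nu,c)$ and $(\nu,c')$ have the same type. The last transition of the run is therefore also enabled for $c'$, and the two words receive the same verdict.

However, the replacement preserves the sign to $a_1$ and flips the sign to $a_m$. So exactly one of the two words belongs to $\mathcal W$. □

Theorem 6.3 of [CHJS16] states that, over a strongly extendable theory, a language that is regular with respect to a canonical tree oracle is accepted by an SRA. Hence $\mathcal W$ is not regular with respect to any canonical tree oracle for $T_{\mathrm{si}}$. Given exact equivalence queries, $SL^*$ cannot terminate on it over this theory. Yet the theory is strongly extendable, it determines every verdict, and the component has only two registers.

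## 7. Conclusions

We have separated the relations that are visible in a data language from those that are useful for accepting it. For theories of finite type, the visible relations always suffice, with unchanged locations and registers, exactly when the theory is Ramsey. When the Ramsey counts are finite, they give the exact size of the best enrichment. In particular, an order is the only useful addition to equality, and it saves up to a factor $r!$ in locations.

For expressive power, we have given a sufficient condition and counterexamples, but no characterization. The extendable counterexample uses a ternary relation, and we do not know whether binary relations suffice. We also do not know whether the finiteness of $\rho(r)$ can be dropped from Theorem 5.2. Ramsey degrees can be infinite for strongly extendable theories of finite type with infinitely many relations [EHN19].
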